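# Hidden Momentum: Distributed Log-Concave Sampling at the Bit Cost of Accelerated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference on partitioned data is limited by communication. We give a distributed sampler, HiMo, for densities on $\mathbb R^d$ proportional to $\exp(-\sum_k f_k)$, where each $f_k$ is held by one machine. Suppose that the sum is $\mu$-strongly convex and consists of an $L$-smooth part and an $M$-Lipschitz part. Then each machine sends
$$\tilde O\big(d\sqrt{L/\mu}+M\sqrt{d/\mu}\big)$$
bits in total, from a cold start and with polylogarithmic dependence on the accuracy. For smooth targets these bits fit into $\tilde O(\sqrt{L/\mu})$ rounds. Up to logarithms, a sample therefore costs what accelerated gradient descent spends on finding the mode. From a warm start, $L$ can be replaced by a bound on the average eigenvalue of the Hessian. The method stores its momentum as a sum of private shares and reveals one random projection at a time.

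## 1 Introduction

Many datasets are divided among machines or institutions that cannot pool them. A Bayesian analysis then requires samples from a posterior that no single party can evaluate. The main resource consumed is communication.

For point estimation there is a clear benchmark. An objective in $d$ variables with condition number $\kappa$ can be minimized in $\tilde O(\sqrt\kappa)$ rounds, with one vector per machine in each round. This round count is optimal for a broad class of algorithms (Arjevani and Shamir, 2015). The communication needed for posterior sampling is much less well understood, and is among the open directions discussed by Maleki et al. (2026).

Existing samplers miss the benchmark of $\tilde O(d\sqrt\kappa)$ numbers for one of two reasons. Methods that exchange gradients can use momentum, but they must control a discretization error that grows with the dimension. Methods that exchange scalars, such as the Gibbs sampler, have no discretization error, but they move diffusively and send $\tilde O(d\kappa)$ numbers. This leaves a basic question: *can a posterior be sampled with no more communication than accelerated methods use to optimize it?*

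We show that it can. The key step is to separate the velocity of the sampler from its momentum. The velocity is public and piecewise constant, so every machine knows the trajectory exactly and can integrate its own gradient along it. The momentum is the sum of these private integrals, and it is never transmitted in full. At random times, one component of the velocity is reset to the corresponding component of the momentum, plus slightly skewed Gaussian noise. The skew keeps the target invariant, and the hidden momentum provides acceleration.

### 1.1 Contributions

**A general bound on total communication.** If the potential is $\mu$-strongly convex and its gradient has norm at most $G$ outside a set of very small probability, HiMo sends $\tilde O(G\sqrt{d/\mu})$ bits per machine (Theorem 4). Smoothness enters only through logarithms. The local functions need not be convex or similar to one another.

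**Smooth targets.** We obtain $\tilde O(d\sqrt\kappa)$ bits per machine from a cold start. A batched variant sends them in $\tilde O(\sqrt\kappa)$ rounds of $\tilde O(d)$ bits (Theorem 5).

**Non-smooth targets.** For an $M$-Lipschitz loss with a Gaussian prior, we obtain $\tilde O(d+M\sqrt{d/\mu})$ bits. Distributing the sampler of Gopi et al. (2022) costs $\tilde O(M^2/\mu)$ numbers, so the gain is polynomial once $M^2/\mu$ is polynomially larger than $d$. At $M^2/\mu=d^2$, for example, the cost falls from $d^2$ to $d^{3/2}$.

**Average curvature.** From a warm start, the largest eigenvalue of the Hessian can be replaced by the average eigenvalue (Theorem 6). This saves up to a further factor of $\sqrt d$.

## 2 Background and Setup

There are $K$ machines, and machine $k$ holds a continuous function $f_k:\mathbb R^d\to\mathbb R$. The target is
$$\pi(x)\propto e^{-V(x)},\qquad V=\sum_{k=1}^K f_k .$$

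### 2.1 Definitions

An *$\epsilon$-sample* is a point, known to all machines, whose law is within total variation distance $\epsilon\le 1/2$ of $\pi$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz, and we write $\kappa=L/\mu$. An inequality such as $\rho\le e^D\pi$ is an inequality of measures. The notation $\tilde O$ hides powers of the logarithms of $d$, $K$, $1/\epsilon$ and the other dimensionless parameters of the statement. For a unit vector $\theta$, we abbreviate $\theta^\top a$ to $a_\theta$.

### 2.2 Communication Model

In one round, every machine sends a list of integers modulo a fixed number, and a server returns their sums. We count the bits sent by each machine, which equal the bits it receives. As is usual in communication complexity, the machines share public random numbers, and local computation is exact and free. Our main algorithm accesses $f_k$ only through its gradient and integrals of that gradient along line segments.

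### 2.3 Assumptions and Problem Cases

All our results follow from an analysis under one assumption. Here $C_0$ is a sufficiently large absolute constant.

**Assumption 1.** Each $f_k$ is $C^1$, and $V$ is $C^2$ with $0\prec\mu I\preceq\nabla^2V\preceq\Lambda I$. The machines start from a common point with law $\rho_0\le e^D\pi$. They know $\mu$, together with numbers $G\ge2\sqrt{\mu d}$ and $\ell$ such that
$$\ell\ge C_0\log\frac{d\Lambda G}{\mu^{3/2}\epsilon},\qquad D\le d\ell,\qquad \pi\big(\|\nabla V\|>G\big)\le e^{-D-\ell}.$$

The constant $\Lambda$ appears only in a logarithm, so non-smooth potentials can be handled by a very slight smoothing. Table 1 lists the three cases that we reduce to this assumption.

**Table 1: Communication per machine, up to logarithmic factors.** Earlier bounds count a function value as one number and a gradient as $d$ numbers.

| Case | Earlier bounds (Section 6) | HiMo |
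|---|---|---|
| I: $L$-smooth | $d\kappa$; $\ d^{5/4}\sqrt\kappa$ from a warm start; $\ d^{1+o(1)}$ for $\kappa\le2$ | $d\sqrt\kappa$ |
| II: $M$-Lipschitz loss, Gaussian prior | $M^2/\mu$ | $d+M\sqrt{d/\mu}$ |
| III: $\operatorname{tr}\nabla^2V\le d\bar L$, warm start | as in Case I | $d\sqrt{\bar L/\mu}$ |

## 3 The HiMo Method

We first describe a version that sends two numbers per round, and then a version that groups its messages into vectors. Throughout this section, $x$ is rescaled so that $\mu=1$.

### 3.1 The General Method

**Skewed noise.** Let $\varphi$ be the standard normal density, let $S\sim\varphi$, and let $[t]$ be the projection of $t$ onto $[-\frac12,\frac12]$. Since $[\cdot]$ is odd,
$$h_a(s)=(1-[as])\,\varphi(s)$$
is a probability density for every real $a$. Let $\Xi(\cdot,a)$ be its quantile function.

**Lemma 1.** *The densities $h_a$ have the following properties.*

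1. *The mean of $h_a$ is $-a\,\mathbb P(|aS|\le\frac12)$, and its second moment is $1$.*
2. *The total variation distance between $h_a(\cdot-m)$ and $h_{a'}(\cdot-m')$ is at most $|a-a'|+|m-m'|$.*
3. *For every $U\in(0,1)$, the map $a\mapsto\Xi(U,a)$ is $2$-Lipschitz.*

**Parameters.** Set
$$\omega=G/\sqrt d\ge2,\qquad B=90\ell^2,\qquad\lambda=B\omega,\qquad J=\lceil6B^2\ell\rceil,\qquad\zeta=e^{-\ell}.$$
The position $x$ and velocity $q$ are public. Machine $k$ holds private vectors $p_k$ and $\xi_k$. We write
$$p=\sum_kp_k,\qquad \xi=\sum_k\xi_k,\qquad u=q-p,\qquad g=2\nabla V(x)+\omega^2\xi .$$

**Algorithm 1 (HiMo).** Repeat the following epoch $J$ times, and then output $x$.

1. Publicly draw independent $p,u\sim N(0,I)$ and $\xi\sim N(0,\omega^{-2}I)$. Set $q=p+u$, $p_k=p/K$ and $\xi_k=\xi/K$.
2. Publicly draw the duration of the epoch, which is exponential with rate $B$. Independently draw *reset times* from a Poisson process of rate $d\lambda$.
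3. Between resets, each machine follows
$$\dot x=q,\qquad\dot q=0,\qquad\dot p_k=-\nabla f_k(x),\qquad\dot\xi_k=q/K-p_k .$$
4. At a reset, publicly draw a uniform unit vector $\theta$ and a uniform $U\in(0,1)$. Machine $k$ sends $\theta^\top p_k$ and $\theta^\top(2\nabla f_k(x)+\omega^2\xi_k)$. From the sums $p_\theta$ and $g_\theta$, every machine computes
$$c=p_\theta+\Xi(U,g_\theta/\lambda),\qquad q\leftarrow q+(c-q_\theta)\,\theta. \tag{1}$$

**Finite messages.** Each transmitted number is rounded to a multiple of $\zeta^2/K$, and that multiple is sent modulo $\lceil4K\zeta^{-5}\rceil$. This takes $O(\ell+\log K)$ bits. Any sum of magnitude at most $\zeta^{-3}$ is recovered to within $\zeta^2$, however large its terms are.

The durations and reset times, which we call the *schedule*, are drawn in advance. If the total duration exceeds $2J/B$, or there are more than $4Jd\omega$ resets, the machines output their starting point. Our communication bounds therefore hold on every run.

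### 3.2 Batching the Resets

Cut each epoch greedily into *batches* that last at most $1/\lambda$ and contain at most $d$ resets. Consider a batch with $n$ resets, and draw all its pairs $(\theta_j,U_j)$ at once.

A vector $c\in\mathbb R^n$ defines a *trial trajectory*, which uses the value $c_j$ in the velocity update at reset $j$. Each machine can compute all $2n$ of its messages along this trajectory on its own. Let $\Gamma_j(c)$ be the value that the first formula in (1) gives at reset $j$ of the trial trajectory. One round suffices to evaluate $\Gamma(c)$.

**Algorithm 2 (HiMo with batches).** Run Algorithm 1, processing each batch as follows.

1. Start from $c=0$, and apply $c\leftarrow\Gamma(c)$ a total of $\lceil2\ell\rceil$ times, using finite messages.
2. Publicly draw $w\sim N(0,I_n)$, and adopt the trial trajectory of $c+\zeta w$.

### 3.3 Interpretation

Put $y=x-\xi$. Then $\dot y=p$ and $\dot\xi=u$. We may think of $y$ as a hidden particle, to which the public point $x$ is attached by a spring. The potential of this pair is
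$$W(y,\xi)=V(y+\xi)+\tfrac{\omega^2}2\|\xi\|^2 .$$
On average, the resets supply the force $-\nabla_\xi W$ together with a friction $-\lambda u$. The friction acts only on $\xi$, which is tightly confined. The particle $y$ keeps its momentum and crosses the target in time about $1/\sqrt\mu$.

The component $g_\theta$ has size about $G/\sqrt d$, and the skew $g_\theta/\lambda$ must stay small. This calls for $d\lambda\approx G\sqrt d$ resets per unit time, and hence for about $G\sqrt{d/\mu}$ resets in total.

## 4 Convergence Analysis

We state the results here and give all proofs in the appendices.

### 4.1 Proof Strategy: An Exactly Invariant Process

In this subsection, $\mu=1$, $\min V=0$ and Assumption 1 holds. We call a quantity *polynomial* if it is at most $(d\Lambda G\ell)^{C}$. We call it *negligible* if it is at most a polynomial quantity times $e^{-\ell/C}$. Here $C$ denotes an absolute constant that does not depend on $C_0$. Taking $C_0$ large makes each negligible quantity in the proof smaller than $\epsilon$.

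The *ideal process* has state $Z=(x,\xi,p,u)$. It follows steps 3 and 4 of Algorithm 1 with exact sums. It also makes *reflections* $u\mapsto u-2u_\theta\theta$ at rate
$$d\,(g_\theta u_\theta-\lambda/2)_+$$
with respect to the uniform law of $\theta$. These compensate for the clipping in $h_a$, and they are so rare that the algorithm can omit them. Define
$$\mathcal E(Z)=V(x)+\tfrac{\omega^2}2\|\xi\|^2+\tfrac12\|p\|^2+\tfrac12\|u\|^2,\qquad\Pi\propto e^{-\mathcal E}.$$

**Lemma 2.** *Started from $\Pi$, the ideal process does not explode, and it has law $\Pi$ at every time.*

**Lemma 3.** *Suppose that $x\sim\rho\le e^D\pi$ at the start of an ideal epoch, and let $\rho'$ be the law of $x$ at its end. Then $\rho'\le e^D\pi$, and*
$$\mathrm{KL}(\rho'\|\pi)\le\Big(1-\frac1{6B^2}\Big)\mathrm{KL}(\rho\|\pi)+\eta,$$
*where $\eta$ is negligible.*

It remains to account for finite messages. The value $c$ in (1) has a regular density, so a small error in the sums changes its law only slightly. We can therefore couple the algorithm to the ideal process so that their trajectories are *identical* with high probability. Rounding errors never propagate through the dynamics.

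### 4.2 The General Rate

**Theorem 4.** *Let Assumption 1 hold.*

*(a) Algorithm 1 returns an $\epsilon$-sample. Each machine sends $O(G\sqrt{d/\mu}\;\ell^5)$ numbers of $O(\ell+\log K)$ bits.*

*(b) If also $G\ge\sqrt{\Lambda d}$, Algorithm 2 returns an $\epsilon$-sample in $O(G\ell^6/\sqrt{\mu d})$ rounds. Each machine sends at most $2d$ such numbers per round.*

### 4.3 Rates for Smooth and Lipschitz Potentials

The next theorem covers Cases I and II. The machines need not know the mode, or the decomposition of $V$.

**Theorem 5.** *Let $V$ be $\mu$-strongly convex, and let it be the sum of an $L$-smooth function and an $M$-Lipschitz function. Suppose that the machines know $\mu$, $L$, $M$ and a bound $\Delta\ge V(0)-\min V$. Then they can produce an $\epsilon$-sample with*
$$\tilde O\big(d\sqrt{L/\mu}+M\sqrt{d/\mu}\big)$$
*bits per machine. If $M=0$, they can do so in $\tilde O(\sqrt{L/\mu})$ rounds of $\tilde O(d)$ bits.*

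### 4.4 Rates from a Warm Start and without Strong Convexity

**Theorem 6.** *Let the $f_k$ be $C^1$. Let $V$ be $C^2$, with $\nabla^2V\succeq\mu I$ and $\operatorname{tr}\nabla^2V\le d\bar L$. Given these constants, a number $D$ and a start with law at most $e^D\pi$, the machines can produce an $\epsilon$-sample with $\tilde O(d\sqrt{\bar L/\mu})$ bits each. The dependence on the warmness $e^D$ is polylogarithmic.*

**Corollary 7.** *In Theorem 5, replace strong convexity by convexity and a known bound $\mathbb E_\pi\|x\|^2\le R^2$. Then $\tilde O(d+Rd\sqrt L+RM\sqrt d)$ bits per machine suffice.*

### 4.5 Recovering Optimization as a Special Case

Apply Theorem 5 to $tV$ with $t=2(d+3)/\delta$. By fact (F1) in Appendix A, the output minimizes $V$ to within $\delta$ with probability at least $1-e^{-3}-\epsilon$. The cost is
$$\tilde O\big(d\sqrt\kappa+dM/\sqrt{\mu\delta}\big)$$
bits. Up to logarithms, the two terms are $d$ times the round lower bounds that Arjevani and Shamir (2015) prove, for their class of algorithms, in the smooth and Lipschitz settings. One sampler thus matches both optimization benchmarks.

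## 5 Applications

Let $X\in\mathbb R^{N\times d}$ be a data matrix whose rows are divided arbitrarily among the machines, and let $\|X\|$ be its operator norm. In each example the potential includes the prior term $\frac\mu2\|x\|^2$.

**Logistic regression.** Here $L=\mu+\|X\|^2/4$, so a sample takes $\tilde O(\sqrt{1+\|X\|^2/\mu})$ rounds of $\tilde O(d)$ bits. If the rows have norm at most one, the Hessian has trace at most $d\mu+N/4$. From a warm start, a sample then costs $\tilde O(d+\sqrt{dN/\mu})$ bits.

**Elastic net.** Combine the loss $\frac12\|Xx-b\|^2$ with the penalty $\alpha\|x\|_1$. Then $M=\alpha\sqrt d$, and the cost is $\tilde O\big(d\sqrt{1+(\|X\|^2+\alpha^2)/\mu}\big)$ bits. In our bound, the non-smooth penalty counts as an additional curvature of $\alpha^2$.

**Hinge and quantile losses.** These losses are $1$-Lipschitz in each prediction, so we may take $M=\|X\|\sqrt N$. Their Gibbs posteriors can be sampled with $\tilde O(d+\|X\|\sqrt{Nd/\mu})$ bits.

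## 6 Related Work

**Federated samplers.** Langevin methods with local steps or compression were analyzed by Deng et al. (2021) and Vono et al. (2022). Federated Hamiltonian Monte Carlo uses $\tilde O(\sqrt d/\epsilon)$ rounds of vectors to reach Wasserstein error $\epsilon$, under additional smoothness (Liang et al., 2024). Liang et al. (2026) reduce this dependence on $d$. Bierkens and Duncan (2022) distribute piecewise deterministic samplers by superposing local event clocks.

**Samplers that use scalar queries.** With public randomness, a centralized sampler can be distributed by summing the answers to its queries. The Gibbs sampler needs $\tilde O(d\kappa)$ coordinate updates (Ascolani et al., 2024). Gopi et al. (2022) use $\tilde O(M^2/\mu)$ function values for a Lipschitz loss with a known strongly convex regularizer. Their bound remains the smaller one when $M^2/\mu\ll d$.

**Samplers that use gradient queries.** Chen et al. (2026) use $\tilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start. For $\kappa\le2$, a known mode and constant accuracy, $d^{o(1)}$ gradients suffice (OpenAI, 2026). On the other hand, Zhou and Suzuki (2026) prove a lower bound of $\exp(\Omega((\log d)^{1/3}))$ first-order queries for strongly log-concave sampling. This does not apply to HiMo, whose messages summarize a continuum of local gradients.

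**Ingredients of the method.** Straight trajectories with random velocity changes underlie the bouncy particle and zig-zag samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Monmarché et al. (2023) construct exact velocity-jump processes that approach Hamiltonian dynamics. Skewing symmetric noise by a gradient is the idea of the Barker proposal (Livingstone and Zanella, 2022). Update (1) resembles the sketched gradient update of Hanzely et al. (2018), and the spring is a variable splitting as in Vono et al. (2019). Algorithm 2 is a Picard iteration, a tool used for parallel sampling by Anari et al. (2024) and Grazzi and Zanella (2025). To our knowledge, the combination of a public velocity with an exactly integrated hidden momentum is new.

**Accelerated entropy decay.** The proof of Lemma 3 pairs the velocity with a Brenier displacement, and bounds the resulting quadratic term by the entropy of the velocity. Both ideas are due to Lu (2026). Accelerated entropy bounds for randomized Hamiltonian Monte Carlo were obtained by Monmarché and Wang (2026) and Mitra et al. (2026). We apply Lu's ideas in the doubled space $(y,\xi)$, where the spring absorbs the large friction caused by the resets.

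## 7 Discussion

A smooth, strongly log-concave posterior can be sampled with the same message size and number of rounds as accelerated optimization, up to logarithmic factors. The same process gives accelerated bounds on total communication for non-smooth targets.

We have not proved a lower bound on the number of bits for arbitrary protocols. We also have not bounded local running time or optimized the logarithmic factors. For non-smooth targets, our protocol sends only two numbers per round, and it would be useful to batch them at no extra cost. Finally, we do not know whether Theorem 6 holds from a cold start.

## Appendix A. Preliminaries

**(F1) Sublevel sets.** Let $F$ be convex on $\mathbb R^d$ with minimum $0$, and let $\nu\propto e^{-F}$ be a probability measure. Then $\nu(F>a)\le2^de^{-a/2}$.

To see this, place the minimizer at the origin. Convexity gives $F(x/2)\le F(x)/2$, so $\int e^{-F/2}\le2^d\int e^{-F}$. Now apply Markov's inequality to $e^{F/2}$.

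**(F2) Random directions.** A uniform unit vector satisfies $\mathbb E\,\theta\theta^\top=I/d$. For fixed $a$, it satisfies $\mathbb P(|a_\theta|>\|a\|\sqrt{2\ell/d})\le2e^{-\ell}$ (Ball, 1997, Lemma 2.2).

**(F3) Entropy.** We have $\int F\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^F\,d\nu'$. Moreover, $\mathrm{KL}(\nu\|\nu')$ is the supremum of $\int F\,d\nu-\log\int e^F\,d\nu'$ over smooth, compactly supported $F$.

**(F4) Brenier maps.** Let $\sigma\propto e^{-W_0}$ and $\nu\propto e^{-W}$ be probability densities on Euclidean space with finite second moments. Suppose that both potentials are $C^2$, that $\nabla^2W_0$ is bounded above, and that $W$ is strongly convex. Then the optimal transport map $T$ from $\sigma$ to $\nu$ is globally Lipschitz (Caffarelli, 2000; see also Chewi and Pooladian, 2023). It is $C^1$, its Jacobian $A$ is symmetric and positive definite, and $\sigma(z)=\nu(T(z))\det A(z)$ everywhere (Cordero-Erausquin and Figalli, 2019).

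**Proof of Lemma 1.** The formula for the mean is Gaussian integration by parts. The odd perturbation does not change the second moment.

For the second claim, note that $\|h_a-h_{a'}\|_1\le|a-a'|\,\mathbb E|S|$. Also $\|h_a'\|_1\le\frac32\|\varphi'\|_1+\varphi(0)=4\varphi(0)<2$, which controls translations.

For the third claim, let $F_a$ be the distribution function of $h_a$. Then
$$\partial_aF_a(s)=-\int_{-\infty}^st\,\mathbf 1\{|at|\le\tfrac12\}\,\varphi(t)\,dt .$$
The integrand is odd, so $|\partial_aF_a(s)|\le\int_{|s|}^\infty t\varphi(t)\,dt=\varphi(s)$. Since $\partial_sF_a(s)\ge\varphi(s)/2$, implicit differentiation gives $|\partial_a\Xi|\le2$. ∎

## Appendix B. Analysis of the Ideal Process

We use the conventions of Section 4.1.

### B.1 Invariance (Lemma 2)

Between jumps, the state follows
$$\dot x=p+u,\qquad\dot\xi=u,\qquad\dot p=-\nabla V(x),\qquad\dot u=\nabla V(x).$$
This flow exists for all time and preserves volume. Along it,
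$$\dot{\mathcal E}=\nabla V^\top(p+u)+\omega^2\xi^\top u-p^\top\nabla V+u^\top\nabla V=u^\top g. \tag{2}$$

Let $Q$ be the kernel of jump rates, and let $r(Z)$ be the total jump rate. Fix $\theta$ and put $b=g_\theta u_\theta$. Recall that $g$ does not depend on $u$. A reset along $\theta$ turns the density $\Pi$ into $(1-[b/\lambda])\Pi$. A reflection along $\theta$ preserves $\Pi$ and changes the sign of $b$. The outflow minus the inflow is therefore
$$r\Pi-\Pi Q=d\,\mathbb E_\theta\Big(\lambda[b/\lambda]+(b-\tfrac\lambda2)_+-(-b-\tfrac\lambda2)_+\Big)\Pi=d\,(\mathbb E_\theta b)\,\Pi=(u^\top g)\,\Pi. \tag{3}$$

Let $P_t$ be the kernel of the flow killed at rate $r$. By (2) and (3), the derivative of the density $\Pi$ along a flow line is $-r\Pi+\Pi Q$. Integrating along flow lines gives
$$\Pi=\Pi P_t+\int_0^t\Pi QP_s\,ds .$$

Start the process from $\Pi$. Let $\nu_t^{(n)}$ be its law at time $t$, restricted to paths with at most $n$ jumps. Then $\nu_t^{(0)}=\Pi P_t$, and decomposing at the last jump gives
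$$\nu_t^{(n)}=\Pi P_t+\int_0^t\nu_{t-s}^{(n-1)}QP_s\,ds .$$
By induction, $\nu_t^{(n)}\le\Pi$ for all $n$ and $t$. The expected number of jumps by time $t$ is thus at most $t\int r\,d\Pi<\infty$, so there is no explosion. The law at time $t$ is a probability measure bounded by $\Pi$, and hence equals $\Pi$. ∎

### B.2 Tails and Mean Acceleration

The following quantity measures how often clipping matters at the state $Z$:
$$\chi(Z)=\mathbb P_{\theta,S}\big(|g_\theta|\max\{|S|,|u_\theta|\}>\lambda/2\big).$$

**Lemma 8.** *If $Z$ has law at most $e^D\Pi$, then every fixed moment of $\mathcal E(Z)$, $\|u\|$ and $\|g\|$ is polynomial. Moreover, $\mathbb E\chi(Z)\le9e^{-\ell}$.*

*Proof.* By (F1), each of the four terms of $\mathcal E$ exceeds $a$ with probability at most $e^{d\ell+d-a/2}$. Together with $\|\nabla V\|^2\le2\Lambda V$, this gives the moment bounds.

Take $a=6d\ell$ and use Assumption 1. Except with probability $3e^{-\ell}$, we have $\|\nabla V\|\le G$, and both $\|u\|$ and $\omega\|\xi\|$ are at most $\sqrt{12d\ell}$. In that case $\|g\|\le6G\sqrt\ell$.

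By (F2) and the Gaussian tail bound, except with further probability $6e^{-\ell}$, we have $|g_\theta|\le9\omega\ell$ and $\max\{|S|,|u_\theta|\}\le5\ell$. The product of these bounds is $45\omega\ell^2=\lambda/2$. ∎

Let $\mathcal A$ be the generator of the ideal process.

**Lemma 9.** *We have $\mathcal Ap=-\nabla_yW$ and $\mathcal Au=-\nabla_\xi W-\lambda u+e(Z)$, where*
$$\|e(Z)\|\le d\,\|g\|\,(1+2\|u\|^2)\,\chi(Z).$$
*If $Z$ has law at most $e^D\Pi$, then $\mathbb E\|e(Z)\|^2$ is negligible.*

*Proof.* The momentum $p$ does not jump, which gives the first identity. The flow contributes $\nabla V$ to $\mathcal Au$. By Lemma 1, the resets contribute
$$d\lambda\,\mathbb E_\theta\Big(\theta\big(-\tfrac{g_\theta}\lambda\,\mathbb P_S(|g_\theta S|\le\tfrac\lambda2)-u_\theta\big)\Big)=-g-\lambda u+d\,\mathbb E_\theta\Big(\theta\,g_\theta\,\mathbb P_S(|g_\theta S|>\tfrac\lambda2)\Big).$$
The reflections contribute $-2d\,\mathbb E_\theta\big(\theta\,u_\theta(g_\theta u_\theta-\lambda/2)_+\big)$.

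Now $\nabla V-g=-\nabla_\xi W$. The two remaining expectations make up $e(Z)$ and satisfy the stated bound. The last claim follows from Cauchy–Schwarz, the inequality $\chi^4\le\chi$ and Lemma 8. ∎

### B.3 Entropy Contraction (Lemma 3)

Write $z=(y,\xi)$ and $v=(p,u)$, so that $\dot z=v$. Under $\Pi$, the variable $z$ has density $\nu\propto e^{-W}$, and $v$ is an independent standard Gaussian.

Let $\bar\rho$ be the law of the state at the end of the epoch, and let $\bar{\mathbb E}$ denote expectation under it. The initial law is at most $e^D\Pi$, and its relative entropy is $H_0=\mathrm{KL}(\rho\|\pi)$. Lemma 2 gives $\bar\rho\le e^D\Pi$, and hence $\rho'\le e^D\pi$.

Let $H_z$ be the relative entropy of the $z$-marginal of $\bar\rho$ with respect to $\nu$. Let $H_v$ be the expected relative entropy of $v$ given $z$, with respect to $N(0,I)$. The chain rule and data processing give
$$\mathrm{KL}(\rho'\|\pi)\le H_z,\qquad H_z+H_v\le H_0. \tag{4}$$
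We will bound $H_z$ by a multiple of $H_v$.

**A transport inequality.** Fix a smooth, compactly supported $F$, and let $\sigma\propto e^F\nu$. Let $T$ be the map from $\sigma$ to $\nu$ given by (F4), with Jacobian $A$. Write
$$b(z)=z-T(z)=(b_y,b_\xi).$$
Strong convexity of $V$ and $\omega\ge2$ imply
$$W(T(z))-W(z)+\nabla W(z)^\top b\ \ge\ \tfrac12\|b_y+b_\xi\|^2+\tfrac{\omega^2}2\|b_\xi\|^2\ \ge\ \tfrac14\|b_y\|^2+\tfrac{3\omega^2}8\|b_\xi\|^2 .$$
The change of variables formula reads $\log(\sigma/\nu)=W-W\circ T+\log\det A$. Therefore, pointwise,
$$\log\frac\sigma\nu\le\nabla W^\top b+\log\det A-\tfrac14\|b_y\|^2-\tfrac{3\omega^2}8\|b_\xi\|^2. \tag{5}$$

**An identity for the epoch.** The duration $\tau$ of the epoch is exponential and independent of the process. For integrable $\Phi$, this gives
$$\mathbb E\int_0^\tau\Phi(Z_t)\,dt=B^{-1}\,\bar{\mathbb E}\,\Phi. \tag{6}$$

Take $\Psi=v^\top b(z)$. This function is $C^1$. Its value, its gradient and the jump rates grow at most polynomially in $Z$, and the law of $Z_t$ is always at most $e^D\Pi$. Dynkin's formula therefore applies (Davis, 1993).

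Initially $v$ is centered and independent of $z$, so $\mathbb E\Psi(Z_0)=0$. Hence (6) gives $\bar{\mathbb E}\mathcal A\Psi=B\,\bar{\mathbb E}\Psi$. By Lemma 9, this identity is
$$\bar{\mathbb E}\,\nabla W^\top b=\bar{\mathbb E}\Big(v^\top(I-A)v-B\,p^\top b_y-(B+\lambda)\,u^\top b_\xi+e^\top b_\xi\Big). \tag{7}$$

**Bounding the terms.** For a standard Gaussian $v$, we have $\mathbb E\exp(\frac12v^\top(I-A)v)=(\det A)^{-1/2}$. Applying (F3) conditionally on $z$ yields
$$\bar{\mathbb E}\big(v^\top(I-A)v+\log\det A\big)\le2H_v. \tag{8}$$

Let $(\bar p,\bar u)$ be the conditional mean of $v$ given $z$. Applying (F3) to linear functions gives $\bar{\mathbb E}(\|\bar p\|^2+\|\bar u\|^2)\le2H_v$. Since $B+\lambda\le\frac32B\omega$, Young's inequality gives
$$\begin{aligned}
-B\,\bar p^\top b_y&\le\tfrac14\|b_y\|^2+B^2\|\bar p\|^2,\\
-(B+\lambda)\,\bar u^\top b_\xi&\le\tfrac{\omega^2}4\|b_\xi\|^2+\tfrac94B^2\|\bar u\|^2,\\
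e^\top b_\xi&\le\tfrac{\omega^2}8\|b_\xi\|^2+\|e\|^2 .
\end{aligned}$$

Combine these inequalities with (5), (7) and (8). The terms in $b$ cancel, and we obtain
$$\bar{\mathbb E}\log\frac\sigma\nu\le\big(2+\tfrac92B^2\big)H_v+\eta\le5B^2H_v+\eta,\qquad\eta=\bar{\mathbb E}\|e\|^2 .$$
The right side does not depend on $F$, and $\eta$ is negligible by Lemma 9. Taking the supremum over $F$ and using (4) gives
$$H_z\le5B^2(H_0-H_z)+\eta .$$
Rearranging proves the lemma. ∎

## Appendix C. Proofs of the Communication Bounds

### C.1 Proof of Theorem 4(a)

Normalize $\mu=1$ and $\min V=0$.

**The ideal output.** By Lemma 3, after $J$ ideal epochs the relative entropy is at most $e^{-\ell}D+6B^2\eta$, where $\eta$ is a negligible bound valid for every epoch. Pinsker's inequality shows that the total variation error is negligible.

**Three unlikely events.** Each of the following has negligible probability for the ideal process.

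1. *The schedule is rejected.* The total duration is a sum of $J$ exponentials of rate $B$. The number of resets by time $2J/B$ is Poisson with mean $2Jd\omega$. Chernoff bounds give a rejection probability of at most $(2/e)^J+(e/4)^J$.

2. *A reflection occurs.* The reflection rate is at most $d\|g\|\|u\|\chi(Z)$. By (6), Cauchy–Schwarz and Lemma 8, the expected number of reflections in $J$ epochs is negligible.

3. *The energy $\mathcal E$ ever exceeds $\zeta^{-1}$.* Between jumps, $\mathcal E$ changes at rate $u^\top g$. Reflections preserve it. A reset with noise $s$ increases it by at most $s^2/2$, which has mean $1/2$. The expected supremum over one epoch is thus at most
$$\mathbb E\,\mathcal E(Z_0)+B^{-1}\big(\bar{\mathbb E}|u^\top g|+d\lambda/2\big).$$
This is polynomial. Apply Markov's inequality and a union bound over epochs.

**Coupling.** Run Algorithm 1 and the ideal process with the same start, schedule, directions and draws in step 1. Suppose that they agree just before a reset and that none of the three events has occurred.

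Both sums then have magnitude at most $\zeta^{-3}$, so they are recovered to within $\zeta^2$. By Lemma 1, the two values of $c$ can be coupled to agree except with probability $2\zeta^2$. If they agree, the two states agree exactly until the next jump.

There are at most $4Jd\omega=O(G\sqrt d\,\ell^5)$ resets. The outputs therefore differ with negligible probability, and the communication is as claimed. ∎

### C.2 Proof of Theorem 4(b)

Now $\Lambda\le\omega^2$. A batch ends when its epoch ends, when it has lasted $1/\lambda$, or when it contains $d$ resets. An accepted schedule therefore has at most $J+2J\omega+4J\omega$ batches. Each uses $\lceil2\ell\rceil$ rounds, which gives the round count.

Fix the schedule, and fix a batch whose initial state has $\mathcal E\le\zeta^{-1}$. The value $\Gamma_j(c)$ depends on $c$ only through $c_1,\dots,c_{j-1}$. Hence $\Gamma$ has a unique fixed point $c^\star$. It is the sequence that Algorithm 1 would produce with exact sums.

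We show that the adopted vector and $c^\star$, each taken jointly with the directions, are at negligible total variation distance. The coupling in Section C.1 can then be applied batch by batch.

**Stability of trial trajectories.** Let $\delta$ denote the difference between the trajectories of $c$ and $c'$, and put $s_j^2=\sum_{i<j}(c_i-c_i')^2$. At reset $i$,
$$\delta q\leftarrow(I-\theta_i\theta_i^\top)\,\delta q+(c_i-c_i')\,\theta_i .$$
The two terms are orthogonal, so $\|\delta q\|\le s_j$ before reset $j$. Integrating over a time of at most $1/\lambda$ shows that, at reset $j$,
$$\|\delta x\|\le\frac{s_j}\lambda,\qquad\|\delta p\|\le\frac{s_j}{B^2},\qquad\|\delta\xi\|\le\frac{2s_j}\lambda,\qquad\frac{\|\delta g\|}\lambda\le\frac{4s_j}{B^2}. \tag{9}$$

**Contraction.** Call a random vector $c$ *adapted* if each $c_j$ depends only on $(\theta_i,U_i)_{i\le j}$. Write $\|c\|_{L^2}^2=\mathbb E\|c\|^2$. If $c$ and $c'$ are adapted, then $\theta_j$ is independent of the differences in (9). Lemma 1 gives
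$$|\Gamma_j(c)-\Gamma_j(c')|\le|\theta_j^\top\delta p|+2|\theta_j^\top\delta g|/\lambda .$$
Using $\mathbb E\theta_j\theta_j^\top=I/d$ and $n\le d$, we conclude that
$$\|\Gamma(c)-\Gamma(c')\|_{L^2}\le\frac9{B^2}\|c-c'\|_{L^2}\le\frac1{10}\|c-c'\|_{L^2}. \tag{10}$$

The vector $c^\star$ is adapted, and it is square integrable by (9) and induction on $j$. Along the trial trajectory of $c=0$, the speed $\|q\|$ never increases. On that trajectory, $\|p\|$ and $\|g\|$ are therefore at most a polynomial times $\zeta^{-1}$. The same holds for $\|\Gamma(0)\|_{L^2}$, and by (10) for $\|c^\star\|_{L^2}$.

First consider the iteration with rounding but without the modulus. Its iterates are adapted, and each evaluation of $\Gamma_j$ has error at most $3\zeta^2$. By (10), the last iterate $\tilde c$ satisfies
$$\|\tilde c-c^\star\|_{L^2}\le\zeta^4\|c^\star\|_{L^2}+4\sqrt d\,\zeta^2. \tag{11}$$
By (9) and (10), all iterates and all transmitted sums have $L^2$ norm at most a polynomial times $\zeta^{-1}$. Markov's inequality shows that no sum exceeds $\zeta^{-3}$ in magnitude, except with negligible probability. Outside that event, the modulus has no effect.

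**Passing to total variation.** Condition on the pairs $(\theta_j,U_j)$. The Gaussian vectors $\tilde c+\zeta w$ and $c^\star+\zeta w$ are at total variation distance at most $\|\tilde c-c^\star\|/\zeta$. By (11), this has negligible expectation.

Finally, condition on the directions and on $w$, and compare $c^\star+\zeta w$ with $c^\star$. Given the earlier entries, the $j$th entry of each vector has a translated density of the form $h_a$. Suppose that the earlier entries take the same values in both vectors. By (9), the two translations then differ by at most $2\zeta\|w\|$, and the two skews by at most $\zeta\|w\|$.

Lemma 1 lets us couple the entries successively, with total failure probability at most $3d\zeta\|w\|$. This also has negligible expectation. ∎

### C.3 Proof of Theorem 5

Normalize $\mu=1$. Since $V$ grows quadratically, $L\ge1$.

**Smoothing.** Each machine convolves $f_k$ with the same product of smooth, symmetric bump densities, supported in the ball of radius $r=\epsilon/(8(L+M))$. This changes $V$ by a function with values between $0$ and $Lr^2/2+Mr\le\epsilon/8$. The target therefore moves by at most $\epsilon/8$ in total variation.

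Convolution preserves strong convexity and the constants $L$ and $M$. The new potential satisfies $\nabla^2V\preceq\Lambda I$ with $\Lambda=L+O(d^{3/2}M/r)$. We work with it from now on. After normalizing $\min V=0$, we have $V(0)\le\Delta+1$.

**A gradient bound.** Let $n$ be the unit vector along $\nabla V(x)$. For $s\ge0$, the decomposition of $V$ gives
$$0\le V(x-sn)\le V(x)-s\big(\|\nabla V(x)\|-2M\big)+\tfrac L2s^2 .$$
Optimizing over $s$ yields
$$\|\nabla V(x)\|\le2M+\sqrt{2LV(x)}. \tag{12}$$

**Annealing.** Put
$$N=\lceil\log_2(\Delta+1)\rceil,\qquad\epsilon'=\frac{\epsilon}{4(N+1)},\qquad m=4\big(d+\log(1/\epsilon')\big).$$
For $t=2^{-N},2^{-N+1},\dots,1$, we sample from $\pi_t\propto e^{-tV}$ to accuracy $\epsilon'$. Each stage begins with a point $x_0$ satisfying $tV(x_0)\le m$. At the first stage, take $x_0=0$.

Start the stage from the uniform law on the ball of radius $\Lambda^{-1/2}$ about $x_0$. Smoothness and $\|\nabla V\|^2\le2\Lambda V$ give $V\le2V(x_0)+1$ on this ball. Its volume is at least $(4/(d\Lambda))^{d/2}$, while $\int e^{-tV}\le(8/t)^{d/2}$. The starting law is therefore at most $e^D\pi_t$, where
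$$D=2m+1+\tfrac d2\log(2d\Lambda/t).$$

Take $\ell$ to be a sufficiently large constant times $\log\big(dL(M+2)(\Delta+2)/\epsilon\big)$. Then $D\le d\ell$, and (F1) gives
$$\pi_t(tV>6d\ell)\le e^{-2d\ell}\le e^{-D-\ell}.$$
By (12), Assumption 1 holds for $tV$, with strong convexity $t$, Hessian bound $t\Lambda$ and
$$G=2tM+\sqrt{12tLd\ell}.$$
Since $G\sqrt{d/t}\le2M\sqrt d+d\sqrt{12L\ell}$, Theorem 4(a) gives the claimed cost for each stage. If $M=0$, then $\Lambda=L$ and $G\ge\sqrt{t\Lambda d}$, so Theorem 4(b) gives the claimed round count.

By (F1), the output $x$ of the stage satisfies $tV(x)\le m/2$ except with probability $\epsilon'+2^de^{-m/4}\le2\epsilon'$. It is then a valid starting point for the stage $2t$. The total error is at most $2(N+1)\epsilon'+\epsilon/8\le\epsilon$. ∎

### C.4 Proofs of Theorem 6 and Corollary 7

**Theorem 6.** Put $\Lambda=d\bar L$, which bounds both the trace and the norm of the Hessian. For every integer $j\ge0$, integration by parts gives
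$$\mathbb E_\pi\|\nabla V\|^{2j+2}=\mathbb E_\pi\operatorname{div}\big(\|\nabla V\|^{2j}\nabla V\big)\le(2j+1)\,\Lambda\,\mathbb E_\pi\|\nabla V\|^{2j}.$$
The even moments of $\|\nabla V\|$ are thus at most those of $N(0,\Lambda)$. Consequently,
$$\mathbb E_\pi\exp\big(\|\nabla V\|^2/(4\Lambda)\big)\le\sqrt2 .$$

Take $\ell$ to be a sufficiently large constant times $D+\log(2d\bar L/(\mu\epsilon))$, and set $G^2=12\Lambda\ell$. Then $\pi(\|\nabla V\|>G)\le\sqrt2\,e^{-3\ell}\le e^{-D-\ell}$. Assumption 1 holds, and Theorem 4(a) gives the result. ∎

**Corollary 7.** A log-concave law with $\mathbb E\|x\|^2\le R^2$ satisfies $\mathbb P(\|x\|>sR)\le e^{1-s}$ for $s>1$ (Lovász and Vempala, 2007, Lemma 5.17). The ball of radius $R'=R\log(4e/\epsilon)$ therefore has $\pi$-mass at least $1-\epsilon/4$.

Use Theorem 5 to sample from the density with potential $V(x)+\|x\|^2/(2R'^2)$. Reject points outside the ball, and accept a point inside it with probability $\exp\big((\|x\|^2/R'^2-1)/2\big)$. This decision needs no communication.

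For an exact proposal, the acceptance probability is at least $e^{-1/2}(1-\epsilon/4)>1/2$, and an accepted point has the law of $\pi$ conditioned on the ball. It suffices to make $n=\lceil\log_2(4/\epsilon)\rceil$ independent trials, each with sampling error $\epsilon/(2n)$. ∎
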